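# Logarithmic Closed-Loop Cost of LMI-Based Data-Driven Predictive Control under Input and Output Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive control based on linear matrix inequalities (LMIs) minimizes a bound on the infinite-horizon cost at every time step. The usual analysis guarantees that the closed-loop cost does not exceed the first bound, which is also true if the first gain is never updated. This paper determines what the updates achieve for disturbance-free linear systems with norm constraints on the input and output. For an arbitrary set of candidate systems, the closed-loop cost is at most logarithmic in the first bound, provided that the feasible set is bounded and some admissible ellipsoid is robustly contractive. We then consider noise-free data from a detectable plant with a nonzero output matrix, with or without persistency of excitation. Over the initial states that have relative margin $\delta\le1/2$ in the LMI feasible set, the worst-case cost is within a factor $O(\log(1/\delta))$ of that of any causal controller. The constant is independent of the plant, its order and the data. Solving the LMIs only $r$ times gives a cost of order at most $r\delta^{-1/r}$. Examples show that both cost bounds have the right order and that the logarithmic factor cannot be removed.

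## 1 Introduction

Data-driven predictive control aims to regulate a constrained plant using recorded trajectories in place of a model. The schemes in [1, 3] need persistently exciting (PE) data, which can be hard to record from an unstable plant. The informativity approach [10–12] avoids this requirement by designing one controller for all systems that explain the data.

Hu and Liu [5] combine this approach with the robust predictive control method of Kothare, Balakrishnan and Morari [7]. At each step, their scheme finds a linear gain and an admissible invariant ellipsoid containing the current state, and minimizes a bound $\eta$ on the infinite-horizon cost. They establish recursive feasibility and stability without a PE assumption. Related bounds underlie recent schemes for systems with integral quadratic constraints [18] and for nonlinear systems [15].

Much less is known about the cost actually incurred. The usual Lyapunov argument bounds it by the value of $\eta$ at the first step. The same bound holds if the first gain is kept forever, so it gives no reason to optimize again. Moreover, this bound can diverge at the boundary of the feasible set.

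Updating the gain is known to help in practice. Faster responses are reported in the simulations of [7], and raising the gain along nested ellipsoids is the idea behind [6, 9, 14, 17]. On the other hand, performance estimates such as [4, 8] concern schemes that optimize input sequences. To our knowledge, the benefit of re-optimizing an invariant ellipsoid has not been quantified sharply.

This paper does so for disturbance-free systems with norm constraints on the input and output. Let $\delta$ be the relative margin of the initial state in the LMI feasible set.

1. If the feasible set is bounded and a robustly contractive admissible ellipsoid exists, then the bound $\eta$, while large, decays exponentially in the cost spent. Hence the closed-loop cost is at most logarithmic in the first bound, and is $O(\log(1/\delta))$. The set of candidate systems is arbitrary (Theorem 1, Corollary 1).
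2. For noise-free data from a detectable plant with $C\ne0$, the same bound holds with a constant proportional to the largest *unconstrained* optimal cost on the feasible set. This gives a plant-independent comparison with all causal controllers, in the worst case over initial states (Theorem 2, Corollary 2).
3. In both settings, $r$ optimizations give cost $O(r\delta^{-1/r})$. Thus $\lceil\ln(1/\delta)\rceil$ optimizations achieve the logarithmic order (Theorem 3).
4. For a class of plants with a real unstable eigenvalue, every controller pays $\Omega(\log(1/\delta))$ and every frozen LMI gain pays $\Omega(\delta^{-1/2})$ (Theorem 4). Two examples show that the order $r\delta^{-1/r}$, for $r\le\ln(1/(2\delta))$, and the logarithm in the comparison are sharp.

Section 2 formulates the problem. Sections 3 and 4 treat arbitrary sets of systems and noise-free data, respectively. Section 5 limits the number of updates. Section 6 gives lower bounds, Section 7 studies the two examples, and Section 8 concludes.

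**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For $\Gamma\succ0$, let $|x|_\Gamma^2=x^\top\Gamma^{-1}x$. For a matrix sequence $G=(G_k)_{k\ge0}$, let $\|G\|_{\ell_2}^2=\sum_k\operatorname{tr}(G_kG_k^\top)$. A matrix is Schur if its spectral radius is less than one.

## 2 Problem Formulation

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$, subject to
$$\|u(k)\|\le u_{\max},\qquad \|y(k)\|\le y_{\max}.\tag{2}$$
Given weights $Q,R\succ0$, define
$$z=\begin{bmatrix}Q^{1/2}y\\R^{1/2}u\end{bmatrix},\qquad \ell(k)=\|z(k)\|^2,\qquad J=\sum_{k=0}^\infty\ell(k).$$
The state is measured, and $(A,B,C,D)$ is known to lie in a set $\Sigma$. In [5], the set is determined by noise-free data matrices $U,Y,X,X_+$:
$$\Sigma=\{(A,B,C,D): X_+=AX+BU,\ Y=CX+DU\}.\tag{3}$$
Unless stated otherwise, $\Sigma$ is arbitrary. For example, it may be a polytope, or the set of systems consistent with noisy data.

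**Definition 1.** A triple $(\Gamma,S,\eta)$ with $\Gamma\succ0$ and $\eta>0$ is a *certificate* if, for all systems in $\Sigma$,
$$\begin{bmatrix}\Gamma&N^\top&Z^\top\\N&\Gamma&0\\Z&0&\eta I\end{bmatrix}\succeq0,\tag{4a}$$
$$\begin{bmatrix}\Gamma&S^\top\\S&u_{\max}^2I\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\Gamma&M^\top\\M&y_{\max}^2I\end{bmatrix}\succeq0,\tag{4b}$$
where $N=A\Gamma+BS$, $M=C\Gamma+DS$ and $Z=\begin{bmatrix}Q^{1/2}M\\R^{1/2}S\end{bmatrix}$. Its gain is $F=S\Gamma^{-1}$. It *covers* $x$ if $\Gamma\succeq xx^\top$, or equivalently $|x|_\Gamma\le1$.

By Schur complements [2], (4) says that for all $x$, with $u=Fx$,
$$|(A+BF)x|_\Gamma^2+\|z\|^2/\eta\le|x|_\Gamma^2,\tag{5a}$$
$$\|u\|\le u_{\max}|x|_\Gamma,\qquad\|y\|\le y_{\max}|x|_\Gamma.\tag{5b}$$

We assume throughout that a certificate exists. Let $\mathcal K_\eta$ be the set of states covered by a certificate whose bound is at most $\eta$. For $\delta\in(0,1)$, put
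$$\mathcal X=\bigcup_{\eta>0}\mathcal K_\eta,\qquad \mathcal X_\delta=\sqrt{1-\delta}\,\mathcal X,\qquad\eta^*(x)=\inf\{\eta:x\in\mathcal K_\eta\}.$$
Thus $\mathcal X$ is the feasible set, and $\mathcal X_\delta$ is the set of states with margin $\delta$.

The infimum need not be attained. We therefore allow tolerances $\varepsilon_k>0$ with $\varepsilon=\sum_k\varepsilon_k<\infty$. One may take $\varepsilon_k=0$ when a minimizer exists.

**Algorithm 1** (LMI-based predictive control). For $k=0,1,\dots$:

1. Find a certificate $(\Gamma_k,S_k,\eta_k)$ covering $x(k)$ with $\eta_k\le\eta^*(x(k))+\varepsilon_k$.
2. Apply $u(k)=S_k\Gamma_k^{-1}x(k)$.

If $x(0)\in\mathcal X$, then (5) shows that the algorithm remains feasible and satisfies (2).

**Remark 1.** For the set (3), the LMIs of [5, Theorem 3] are equivalent to (4) with the decrease and output inequalities strict. This follows from the matrix Finsler lemma [10]. A proper convex combination of a strict certificate and any certificate is strict. Hence the two versions have the same infimum wherever the strict one is feasible, and our results for Algorithm 1 apply to the constrained scheme of [5].

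The following constants depend only on the design specification:
$$\ell_+=y_{\max}^2\operatorname{tr}Q+u_{\max}^2\operatorname{tr}R,\qquad \ell_-=\min\{y_{\max}^2\lambda_{\min}(Q),\,u_{\max}^2\lambda_{\min}(R)\},\qquad\chi=\frac{\ell_+}{\ell_-}.$$
Call a pair $(\Gamma,S)$ with $\Gamma\succeq0$ *$\rho$-contractive* if, for all systems in $\Sigma$, it satisfies (4b) and
$$\begin{bmatrix}\rho^2\Gamma&N^\top\\N&\Gamma\end{bmatrix}\succeq0.\tag{6}$$
Every certificate is $1$-contractive. We close this section with two lemmas.

**Lemma 1.**

(i) The certificates form a convex set. The sets $\mathcal K_\eta$ and $\mathcal X$ are convex and symmetric.

(ii) If $(\Gamma,S,\eta)$ is a certificate, then so is $(s\Gamma,sS,s\eta)$ for $0<s\le1$.

(iii) If $(\Gamma_*,S_*)$ is $\rho$-contractive with $\Gamma_*\succ0$ and $\rho<1$, then it is a certificate with $\eta=\ell_+/(1-\rho^2)$.

(iv) In addition, let $(\Gamma_1,S_1)$ be $1$-contractive, with $\Gamma_*\succeq\sigma\Gamma_1$ for some $\sigma\in(0,1]$. Then, for $\delta\in(0,1)$, the pair $(\Gamma,S)=(1-\delta)(\Gamma_1,S_1)+\delta(\Gamma_*,S_*)$ is a certificate with $\eta=\ell_+/(\delta\sigma(1-\rho^2))$.

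**Proof.** Conditions (4) and $\begin{bmatrix}1&x^\top\\x&\Gamma\end{bmatrix}\succeq0$ are jointly LMIs in $(x,\Gamma,S,\eta)$, which gives (i). Statement (ii) follows from (5). For (iii), note that (5b) implies $\|z\|^2\le\ell_+|x|_{\Gamma_*}^2$.

For (iv), take the convex combination of the two inequalities (6). Since $\Gamma_*\succeq\sigma\Gamma$, its upper left block satisfies
$$\Gamma-\delta(1-\rho^2)\Gamma_*\preceq\big(1-\delta\sigma(1-\rho^2)\big)\Gamma.$$
Condition (4b) holds by convexity, so (iii) applies. ∎

**Lemma 2** (von Neumann [13]). If $\|T\|\le1$ and $f$ is a rational function without poles in the closed unit disc, then $\|f(T)\|\le\max_{|\zeta|=1}|f(\zeta)|$.

## 3 Closed-Loop Cost for an Arbitrary Set of Systems

The closed-loop cost is governed by the growth of $\eta^*$ near the boundary of $\mathcal X$.

**Definition 2.** A number $c\ge\ell_+$ is a *boundary constant* if $\mathcal X_\delta\subseteq\mathcal K_{c/\delta}$ for every $\delta\in(0,1)$.

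Given such a constant, define the increasing, concave and $1$-Lipschitz function
$$\Phi(\eta)=\begin{cases}\eta,&0\le\eta\le4c,\\4c\left(1+\ln\dfrac{\eta}{4c}\right),&\eta\ge4c.\end{cases}$$

**Theorem 1.** Let $c$ be a boundary constant and let $x(0)\in\mathcal X$. For every system in $\Sigma$, even if it varies within $\Sigma$ over time, Algorithm 1 satisfies
$$\eta^*(x(k+1))\le\eta_k\left(1-\frac{\ell(k)}{\min\{\eta_k,4c\}}\right).\tag{7}$$
Consequently, $J\le\Phi(\eta^*(x(0)))+\varepsilon$. In particular,
$$J\le4c\ln(e/\delta)+\varepsilon\qquad\text{for all }x(0)\in\mathcal X_\delta.\tag{8}$$

**Proof.** Write $\eta=\eta_k$, $\ell=\ell(k)$ and $x^+=x(k+1)$. By (5a),
$$|x^+|_{\Gamma_k}^2\le1-\ell/\eta.$$
Lemma 1(ii) then gives $\eta^*(x^+)\le\eta-\ell$. This is (7) when $\eta\le4c$.

Suppose that $\eta>4c$, and note that $\ell\le\ell_+\le c$. The current certificate covers
$$\tilde x=(1-\ell/\eta)^{-1/2}x^+,$$
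so $\tilde x\in\mathcal X$. Apply Definition 2 with margin $2c/\eta$. It gives a certificate $(\Gamma',S',\eta')$ with
$$\Gamma'\succeq(1-2c/\eta)\,\tilde x\tilde x^\top,\qquad\eta'\le\eta/2.$$
Combine the two certificates, giving weight $t=\ell/(2c)\le1$ to the second. Then
$$(1-t)\Gamma_k+t\Gamma'\succeq(1-2ct/\eta)\,\tilde x\tilde x^\top=x^+(x^+)^\top.$$
The combination therefore covers $x^+$. Its bound is at most $\eta(1-t/2)=\eta(1-\ell/(4c))$, which proves (7).

Since $\Phi$ is concave and $\Phi'(\eta)=\min\{\eta,4c\}/\eta$, inequality (7) yields
$$\Phi(\eta^*(x(k+1)))\le\Phi(\eta_k)-\ell(k)\le\Phi(\eta^*(x(k)))+\varepsilon_k-\ell(k).$$
Summing over $k$ bounds $J$. Finally, $\eta^*\le c/\delta$ on $\mathcal X_\delta$, and $\Phi(c/\delta)\le4c\ln(e/\delta)$. ∎

**Corollary 1.** Suppose that $\|x\|\le b$ on $\mathcal X$ and that some pair $(\Gamma_*,S_*)$ with $\Gamma_*\succ0$ is $\rho$-contractive with $\rho<1$. Then Theorem 1 holds with
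$$c=\frac{\ell_+b^2}{(1-\rho^2)\lambda_{\min}(\Gamma_*)}.$$

**Proof.** Every certificate satisfies $\Gamma\preceq b^2I$. Given $x\in\mathcal X$, apply Lemma 1(iv) to a certificate covering $x$, with $\sigma=\lambda_{\min}(\Gamma_*)/b^2\le1$. The resulting certificate covers $\sqrt{1-\delta}\,x$ and has bound $c/\delta$. ∎

**Remark 2.** The usual argument shows that the bound decreases by $\ell(k)$ at each step. By (7), a large bound decreases by $\eta_k/(4c)$ times that amount. The constant $c$ and the auxiliary certificate appear only in the proof. The algorithm needs neither.

## 4 Plant-Independent Bounds Using Noise-Free Data

Corollary 1 does not compare $c$ with the cost that other controllers can achieve. This section provides that comparison for noise-free data.

**Assumption 1.** The set $\Sigma$ is given by (3). The true plant is detectable, and $C\ne0$.

In this section, $(A,B,C,D)$ denotes the true plant. Let $\mathcal D=\operatorname{im}\begin{bmatrix}X\\U\end{bmatrix}$, and define
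$$V(x)=\inf\{J:\ x(0)=x,\ (x(k),u(k))\in\mathcal D\text{ for all }k\},\qquad\bar V=\sup_{x\in\mathcal X}V(x).$$
The constraints (2) are not imposed in $V$. If $\mathcal D=\mathbb R^{n+m}$, then $V$ is the ordinary linear quadratic optimal cost.

By a causal controller we mean any rule, possibly nonlinear or adaptive, that computes $u(k)$ from the data and the measurements available at time $k$. Its worst-case cost over $\Sigma$ from the initial state $x$ is denoted by $J_\pi(x)$. The following lemma uses a standard informativity argument [12].

**Lemma 3.** Let Assumption 1 hold.

(i) A triple with $\Gamma\succ0$ and $\eta>0$ is a certificate if and only if it satisfies (5) for the true plant and $(x,Fx)\in\mathcal D$ for all $x$.

(ii) Every causal controller satisfies $J_\pi(x)\ge V(x)$.

**Proof.** All systems in $\Sigma$ agree on $\mathcal D$. If $(x,u)\notin\mathcal D$, some row vector annihilates $\mathcal D$ but not $(x,u)$. Adding multiples of it to the rows of $[A\ B]$ gives systems in $\Sigma$ that send $(x,u)$ to any prescribed successor. Together with (5a), this proves (i).

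If the controlled true plant stays in $\mathcal D$, its cost is at least $V(x)$. Otherwise, let $k$ be the first time it leaves $\mathcal D$. All systems in $\Sigma$ produce the same pair $(x(k),u(k))$, and $x(k+1)$ is arbitrary over those with the true $C,D$. Since $Q,R\succ0$, the cost $\ell(k+1)$ is at least a positive constant times $\|Cx(k+1)\|^2$. Hence $J_\pi(x)=\infty$. ∎

**Theorem 2.** Under Assumption 1, $\bar V$ is finite and
$$c=96\,\chi^{3/2}\,\bar V$$
is a boundary constant.

**Proof.** We represent an invariant ellipsoid by a family of trajectories and make them decay slightly faster. The resulting error in the dynamics is corrected by the unconstrained optimal gain.

*Step 1: normalization.* Let $F$ be the gain of any certificate. Then $\mathcal D$ consists of the pairs $(x,Fx+d)$, with $d$ in a fixed subspace. Thus $V$ is the finite value of a linear quadratic problem whose stage cost is strictly convex in $d$. Consequently, $V(x)=x^\top Px$ with $P\succeq0$. An optimal feedback $u=F_0x$ attains the minimum in the Bellman equation, and $V(x(k))\to0$ under this feedback.

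We reduce to the case $P=I$. If $Px=0$, the optimal trajectory from $x$ has $u=0$ and $y=0$. Hence $\mathcal N=\ker P$ is $A$-invariant, $C\mathcal N=0$, and $\mathcal N\times\{0\}\subseteq\mathcal D$. Assumption 1 implies that $P\ne0$ and that $A|_{\mathcal N}$ is Schur.

Write $P=\Pi^\top\Pi$ with $\Pi$ of full row rank. Then $\bar x=\Pi x$ is the state of a quotient plant with the same input and output. Membership in $\mathcal D$ depends only on $(\bar x,u)$, and $V=\|\bar x\|^2$. Define the certificates of the quotient by Lemma 3(i).

A certificate of the plant gives one of the quotient, with the same $\eta$ and
$$\bar\Gamma=\Pi\Gamma\Pi^\top,\qquad\bar F=F\Gamma\Pi^\top\bar\Gamma^{-1}.$$
To see this, apply (5) to $x=\Gamma\Pi^\top\bar\Gamma^{-1}\bar x$. This vector satisfies $\Pi x=\bar x$ and $|x|_\Gamma=|\bar x|_{\bar\Gamma}$, while $|\Pi x'|_{\bar\Gamma}\le|x'|_\Gamma$ for every $x'$.

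Conversely, take a certificate of the quotient. Its closed loop is Schur, because $\|\bar x(k)\|^2$ is bounded by the tail of a convergent cost. Therefore $A+B\bar F\Pi$ is Schur and has a Lyapunov matrix $P_s\succ0$. For $s>0$, the choice
$$F=\bar F\Pi,\qquad\Gamma^{-1}=\Pi^\top\bar\Gamma^{-1}\Pi+sP_s$$
satisfies (5) with the same $\eta$. For small $s$, it covers any given $x$ with $|\Pi x|_{\bar\Gamma}<1$.

The two plants thus have the same $\bar V$. It suffices to treat $P=I$, provided that we place $\mathcal X_\delta$ in the *interior* of $\mathcal K_{c/\delta}$. From now on $P=I$, and every certificate has a Schur closed loop.

Let $A_0=A+BF_0$, and write $z=L_0x$ under $u=F_0x$. Then $A_0$ is Schur and
$$A_0^\top A_0+L_0^\top L_0=I.\tag{9}$$
Take $(x,u)\in\mathcal D$, with successor $x^+$ and weighted output $z$. Stationarity in the Bellman equation says that $(x^+-A_0x,\ z-L_0x)$ is orthogonal to the range of $\begin{bmatrix}A_0\\L_0\end{bmatrix}$. Hence $x=A_0^\top x^++L_0^\top z$. Every bounded trajectory in $\mathcal D$ therefore satisfies
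$$x(k)=\sum_{j\ge0}(A_0^\top)^jL_0^\top z(k+j).\tag{10}$$
Each $x\in\mathcal X$ starts such a trajectory with $\|z(k)\|^2\le\ell_+$. Thus $\mathcal X$ is bounded and $\bar V<\infty$.

*Step 2: trajectories give certificates.* Let $h$ and $h_\eta$ be the support functions of $\mathcal X$ and $\mathcal K_\eta$. Let $\rho<1$ exceed the spectral radius of $A_0$. Suppose that $G,H$ are square-summable matrix sequences, that the columns of $\begin{bmatrix}G_k\\H_k\end{bmatrix}$ lie in $\mathcal D$, and that
$$\rho G_{k+1}=AG_k+BH_k,\qquad\sum_kH_kH_k^\top\preceq u_{\max}^2I,\qquad\sum_kW_kW_k^\top\preceq y_{\max}^2I,\tag{11}$$
where $W_k=CG_k+DH_k$. We claim that
$$h_\eta(v)\ge\|v^\top G\|_{\ell_2}\quad\text{for all }v,\qquad\eta=\frac{\ell_+}{1-\rho^2}.\tag{12}$$

Append the columns $s(A_0/\rho)^k$ to $G_k$ and $sF_0(A_0/\rho)^k$ to $H_k$, and rescale to restore (11). The scaling factor tends to one as $s\to0$. We may therefore assume that $\Gamma=\sum_kG_kG_k^\top\succ0$. Put $S=\sum_kH_kG_k^\top$.

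Given $x$, let $g_k=G_k^\top\Gamma^{-1}x$. Then $\sum_k\|g_k\|^2=|x|_\Gamma^2$, and
$$(x,Fx)=\sum_k(G_kg_k,H_kg_k)\in\mathcal D,\qquad(A+BF)x=\rho\sum_kG_{k+1}g_k.$$
The inequalities in (11) give (5b). Since $\Gamma^{-1/2}[G_1\ G_2\ \cdots]$ has norm at most one, we also have $|(A+BF)x|_\Gamma\le\rho|x|_\Gamma$. Lemma 1(iii) now proves (12).

Apply (12) to $G_k=s(A_0/\rho)^kw$ and $H_k=F_0G_k$, where $w$ is a unit vector. Choose $s$ so that $\|L_0G\|_{\ell_2}^2=\ell_-$, which ensures (11). By (9), $s^2\to\ell_-$ as $\rho\to1$. Hence
$$\sum_{k\ge0}(v^\top A_0^kw)^2\le\frac{h(v)^2}{\ell_-}\,\|w\|^2\qquad\text{for all real }v,w.\tag{13}$$
Put $\Lambda=\bar V/\ell_-$. Since $h(v)\le\sqrt{\bar V}\|v\|$, the term $k=0$ in (13) shows that $\Lambda\ge1$. In particular, $c\ge\ell_+$.

*Step 3: resolvent bounds.* We use a quantitative form of the argument that weak $\ell^2$ stability implies power stability [16]. Let
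$$\Psi(\zeta)=(\zeta I-A_0)^{-1},\qquad a=\frac1{16\Lambda}.$$
For real $v$, inequality (13) extends to complex $w$ by separating real and imaginary parts. On $|\zeta|=1+a$, the Neumann series and the Cauchy–Schwarz inequality give
$$\|v^\top\Psi(\zeta)\|\le\frac{h(v)}{\sqrt{2a\ell_-}}=\sqrt{8\Lambda/\ell_-}\;h(v)\le\sqrt8\,\Lambda\|v\|.$$
Splitting a complex vector $v$ into real and imaginary parts then yields $\|\Psi(\zeta)\|\le4\Lambda$.

Let $\zeta'$ lie on the same ray as $\zeta$, with $1-a\le|\zeta'|\le1$. Then $|\zeta'-\zeta|\,\|\Psi(\zeta)\|\le1/2$, so
$$\Psi(\zeta')=\Psi(\zeta)\big[I+(\zeta'-\zeta)\Psi(\zeta)\big]^{-1}$$
exists. Thus the spectral radius of $A_0$ is less than $1-a$, and
$$\|\Psi(\zeta')\|\le8\Lambda,\qquad\|v^\top\Psi(\zeta')\|\le6\sqrt{\Lambda/\ell_-}\;h(v).\tag{14}$$

For $x=\Psi(\zeta')w$, identity (9) gives
$$\|L_0x\|^2=\|x\|^2-\|\zeta'x-w\|^2\le(1-|\zeta'|^2)\|x\|^2+2\|x\|\|w\|.$$
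By (14), the right side is at most $24\Lambda\|w\|^2$, and at most $16\Lambda\|w\|^2$ when $|\zeta'|=1$. Therefore
$$\|L_0\Psi(\zeta')\|\le5\sqrt\Lambda\qquad(1-a\le|\zeta'|\le1).\tag{15}$$
The bound on the unit circle, (10) and Parseval's identity show that every bounded trajectory in $\mathcal D$ satisfies
$$\sum_k\|x(k)\|^2\le16\Lambda\sum_k\ell(k).\tag{16}$$

*Step 4: faster decay.* Take any certificate, and put $A_1=A+BF$. This matrix is Schur, and $A_1\Gamma A_1^\top\preceq\Gamma$. Define
$$G_k=A_1^k(\Gamma-A_1\Gamma A_1^\top)^{1/2},\qquad\text{so that}\qquad\sum_kG_kG_k^\top=\Gamma.$$
With inputs $FG_k$, the columns of $G$ are trajectories in $\mathcal D$. By (4b), their total cost is
$$\operatorname{tr}\big(Q(C+DF)\Gamma(C+DF)^\top\big)+\operatorname{tr}(RF\Gamma F^\top)\le\ell_+.$$
Hence (16) gives $\|G\|_{\ell_2}\le4\sqrt{\Lambda\ell_+}$.

Fix $\delta\in(0,1)$, and set
$$\theta=\frac\delta4,\qquad\rho=1-\frac{\theta}{24\Lambda\sqrt\chi}\in(1-a,1).$$
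Define a correction by
$$E_0=0,\qquad\rho E_{k+1}=A_0E_k+(1-\rho)G_{k+1}.$$
The map from $(G_{k+1})$ to $(E_k)$ is stable, with transfer function $(1-\rho)\Psi(\rho\zeta)$. By (14) and (15),
$$\|v^\top E\|_{\ell_2}\le24(1-\rho)\Lambda\sqrt\chi\;h(v)=\theta h(v),\tag{17}$$
$$\|L_0E\|_{\ell_2}\le20(1-\rho)\Lambda\sqrt{\ell_+}\le\theta\sqrt{\ell_-}.\tag{18}$$

Now consider
$$\tilde G_k=\frac{G_k+E_k}{1+\theta},\qquad\tilde H_k=\frac{FG_k+F_0E_k}{1+\theta}.$$
These sequences satisfy the equation in (11), because $G_{k+1}+A_0E_k=\rho(G_{k+1}+E_{k+1})$. By (18), the input and output corrections have $\ell_2$ norms at most $\theta u_{\max}$ and $\theta y_{\max}$. The triangle inequality for operator norms therefore gives both inequalities in (11).

Since $\ell_+/(1-\rho^2)\le\ell_+/(1-\rho)=c/\delta$, (12) and (17) imply
$$h_{c/\delta}(v)\ge\frac{\sqrt{v^\top\Gamma v}-\theta h(v)}{1+\theta}.$$
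The supremum of $\sqrt{v^\top\Gamma v}$ over all certificates is $h(v)$. Hence the closure of $\mathcal K_{c/\delta}$ contains $\frac{1-\theta}{1+\theta}\mathcal X$. Finally,
$$\left(\frac{1-\theta}{1+\theta}\right)^2>1-4\theta=1-\delta.$$
As $\mathcal K_{c/\delta}$ is a convex neighborhood of the origin, its interior contains $\mathcal X_\delta$. ∎

Theorems 1 and 2 give the following comparison with all causal controllers.

**Corollary 2.** Let Assumption 1 hold, let $J(x)$ be the cost of Algorithm 1 from $x$, and let $\pi$ be any causal controller, which need not respect (2).

(i) For $0<\delta\le1/2$,
$$\sup_{x\in\mathcal X_\delta}J(x)\le768\,\chi^{3/2}\ln(e/\delta)\,\sup_{x\in\mathcal X_\delta}J_\pi(x)+\varepsilon.$$

(ii) If the plant is observable and $x$ is uniformly distributed on the whole set $\mathcal X$, then
$$\mathbb E\,J(x)\le384e\,\chi^{3/2}(n+1)^2(2+\ln n)\;\mathbb E\,J_\pi(x)+\varepsilon.$$

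**Proof.** By Lemma 3(ii), $\sup_{\mathcal X_\delta}J_\pi\ge(1-\delta)\bar V$. Combining this with (8) proves (i).

For (ii), observability gives $P\succ0$, so we may take $P=I$, and $\mathcal X$ is bounded. The gauge $\gamma$ of $x$ with respect to $\mathcal X$ has density $n\gamma^{n-1}$ on $[0,1]$. By (8),
$$\mathbb E\,J\le4c\,\mathbb E\ln\frac e{1-\gamma}+\varepsilon=4c\Big(1+\sum_{j=1}^n\frac1j\Big)+\varepsilon\le4c(2+\ln n)+\varepsilon.$$
Choose $\hat x$ in the closure of $\mathcal X$ with $\|\hat x\|^2=\bar V$. The set
$$\frac{\hat x}{n+1}+\frac n{n+1}\{x\in\mathcal X:\hat x^\top x\ge0\}$$
and its negative are disjoint subsets of that closure. Each has relative volume at least $1/(2e)$, and $V\ge\bar V/(n+1)^2$ on both. Thus $\mathbb E\,J_\pi\ge\mathbb E\,V\ge\bar V/(e(n+1)^2)$, which proves (ii). ∎

**Remark 3.** The factor in (i) does not depend on the plant, its order or the data. For the weights and constraints used for the batch reactor in [5], one has $\chi=4$. The numerical constants have not been optimized. Both comparisons are taken over initial states in the LMI feasible set, and neither asserts a bound on $J(x)/J_\pi(x)$ at each individual state.

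**Remark 4.** By (16), the closed loop satisfies $\sum_kV(x(k))\le16\Lambda J$. For a fixed plant and data, the number of steps at which $V(x(k))$ exceeds a given positive level is therefore also $O(\log(1/\delta))$.

## 5 Predictive Control with Few Gain Updates

Algorithm 1 solves a semidefinite program at every step. The next algorithm solves at most $r$ of them, starting from a state $x(0)\in\mathcal X_\delta$ with a given margin $\delta$. Put $\delta_j=\delta^{1-j/r}$ for $j=0,\dots,r$.

**Algorithm 2** (at most $r$ optimizations). For $j=0,\dots,r-1$:

1. Find a certificate $(\Gamma,S,\eta)$ covering the current state $x$ with $\eta\le\eta^*(x)+\ell_+$.
2. If $j<r-1$, apply its gain as long as $|x|_\Gamma^2>1-\delta_{j+1}$. If $j=r-1$, apply it forever.

**Theorem 3.** Let $c$ be a boundary constant and let $x(0)\in\mathcal X_\delta$. For every system in $\Sigma$, Algorithm 2 satisfies (2) and
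$$J\le3c\,r\,\delta^{-1/r}.$$
In particular, $r=\lceil\ln(1/\delta)\rceil$ gives $J\le3ec\lceil\ln(1/\delta)\rceil$.

**Proof.** The constraints follow from (5). By the stopping rule, stage $j$ starts in $\mathcal X_{\delta_j}$. Its certificate therefore satisfies $\eta\le c/\delta_j+\ell_+\le2c/\delta_j$.

Let $j<r-1$. Summing (5a) shows that all steps of stage $j$, except its last step if there is one, cost at most $\eta\delta_{j+1}$ in total. The last step costs at most $\ell_+\le c$. The final stage costs at most $\eta=\eta\delta_r$. Since $\delta_{j+1}/\delta_j=\delta^{-1/r}$, each stage costs at most $3c\delta^{-1/r}$. ∎

## 6 Lower Bounds for Unstable Plants

We next show that the difference between updating and freezing the gain occurs in actual costs. It appears whenever the input can be saturated against a real unstable mode at an equilibrium that satisfies the output constraint.

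Suppose that $\Sigma$ consists of one stabilizable plant, and let $(x_e,u_e)$ be an equilibrium satisfying (2). The pair $(x_ex_e^\top,u_ex_e^\top)$ is $1$-contractive. A stabilizing gain and a small Lyapunov ellipsoid give a pair as in Lemma 1(iii). Lemma 1(iv) then shows that $\sqrt{1-\delta}\,x_e\in\mathcal X$, so
$$(1-\delta)x_e\in\mathcal X_\delta\qquad(0<\delta<1).\tag{19}$$

**Theorem 4.** Suppose that the data determine a stabilizable and detectable plant, and that $v^\top A=\lambda v^\top$ for some real $v\ne0$ and $\lambda>1$. Suppose also that the input $u_e=-u_{\max}B^\top v/\|B^\top v\|$ has an equilibrium $x_e$ with $\|Cx_e+Du_e\|\le y_{\max}$. Then there are $c_1,c_2>0$ such that the following hold for all small $\delta$ and $x(0)=(1-\delta)x_e$.

(i) Every input sequence with $\|u(k)\|\le u_{\max}$ has $J\ge c_1\ln(1/\delta)$.

(ii) If the gain of any certificate covering $x(0)$ is applied forever, then $J\ge c_2\delta^{-1/2}$.

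(iii) Algorithm 1 has $J=O(\ln(1/\delta))$.

**Proof.** Stabilizability gives $B^\top v\ne0$. Scale $v$ so that $u_{\max}\|B^\top v\|=\lambda-1$, and put $w(k)=v^\top x(k)$. Then $v^\top x_e=1$ and $w(0)=1-\delta$.

By detectability, $v$ annihilates the unobservable subspace. Thus $w(k)$ is a fixed linear function of the inputs and outputs at times $k,\dots,k+n-1$. It follows that $\sum_kw(k)^2\le KJ$ for some constant $K$. It therefore suffices to count the steps with $w(k)\ge1/2$.

The input constraint gives $1-w(k+1)\le\lambda(1-w(k))$. Hence $1-w(k)\le\lambda^k\delta$, which proves (i).

For (ii), put $T=\Gamma^{-1/2}(A+BF)\Gamma^{1/2}$ and $\omega=v^\top\Gamma^{1/2}$. Then
$$\|T\|\le1,\qquad\|\omega\|\ge1-\delta,\qquad\|\lambda\omega-\omega T\|=\|v^\top BF\Gamma^{1/2}\|\le\lambda-1.$$
Expanding the squares gives
$$\begin{aligned}\|\lambda\omega-\omega T\|^2&=\lambda(\lambda-1)\|\omega\|^2-(\lambda-1)\|\omega T\|^2+\lambda\|\omega-\omega T\|^2\\&\ge(\lambda-1)^2\|\omega\|^2+\lambda\|\omega-\omega T\|^2.\end{aligned}$$
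Therefore $\|\omega-\omega T\|\le(\lambda-1)\sqrt{2\delta/\lambda}$. Since $|x(k)|_\Gamma\le1$, the same bound holds for $|w(k+1)-w(k)|$ at every step. This proves (ii).

Statement (iii) follows from (19) and Theorems 1 and 2. ∎

## 7 Case Study

In both examples, the data determine the plant, and $Q=R=u_{\max}=y_{\max}=1$.

### 7.1 A first-order plant

Let $x(k+1)=2x(k)+u(k)$ and $y=x$. A certificate requires $|2+F|<1$ and $F^2\Gamma\le1$, and these conditions suffice for large $\eta$. Hence $\mathcal X=(-1,1)$.

**Proposition 1.** Let $0<\delta<1/2$ and $x(0)=1-\delta\in\mathcal X_\delta$. Any input satisfying (2) that is generated by at most $r$ linear gains in succession has
$$J\ge\frac r8\left((2\delta)^{-1/r}-1\right).$$

**Proof.** Suppose that a gain $F$ is first applied at a state $x\ge1-d$, where $0<d\le1/2$. Then $|F|\le1/(1-d)$, so $2+F\ge1-2d\ge0$. After $k$ steps with this gain, the state is at least
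$$(1-d)(1-2d)^k\ge1-d(1+2k).$$

Let $\tau$ be the first time at which $x<1/2$. If there is none, then $J=\infty$. Otherwise, let the gains be used for $k_1,\dots,k_r\ge0$ steps before $\tau$. The preceding estimate and induction show that $\delta\prod_j(1+2k_j)>1/2$. By the arithmetic–geometric mean inequality, $1+2\tau/r>(2\delta)^{-1/r}$. Finally, $J\ge\tau/4$. ∎

Thus the order in Theorem 3 is sharp for $1\le r\le\ln(1/(2\delta))$. For $r=1$, the lower bound is not integrable in $\delta$. A frozen gain therefore has infinite mean cost over $\mathcal X$, even if it is chosen separately for each initial state. In contrast, Algorithm 1 has finite mean cost by Corollary 2(ii).

For this plant, the minimizing gain is $F=-\min\{1/|x|,(1+\sqrt5)/2\}$. At $x(0)=0.999$, the first bound and the cost of the frozen gain are both about $998.5$. Algorithm 1, solved exactly, applies $u=-1$ for nine steps and then the unconstrained optimal gain. Its cost is about $18.1$.

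### 7.2 A second-order plant

In Theorem 4, every controller that respects the input constraint pays a logarithmic cost. The next plant shows that the logarithm is also needed in the ratio of Corollary 2(i). Let
$$A=\begin{bmatrix}0&1\\-16&4\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad D=0.$$

**Proposition 2.** For this plant, the following statements hold.

(i) Some controller satisfies (2) and has uniformly bounded cost from all states in $\mathcal X$.

(ii) For $0<\delta<1/2$, there is a state in $\mathcal X_\delta$ from which every trajectory that remains in $\mathcal X$ has $J\ge\frac1{676}\log_{45}\frac1{2\delta}$. This includes the trajectory of Algorithm 1.

**Proof.** Put $d(\zeta)=\zeta^2-4\zeta+16$, whose roots have modulus $4$. For $v\in\mathbb R^2$, let
$$f_v(\zeta)=v^\top(\zeta I-A)^{-1}B=\frac{v_1+v_2\zeta}{d(\zeta)}.$$
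Given a certificate, put $T=\Gamma^{-1/2}(A+BF)\Gamma^{1/2}$ and $\omega=C\Gamma^{1/2}$. Then $\omega T=[0\ \ 1]\Gamma^{1/2}$ and $\omega\,d(T)=F\Gamma^{1/2}$. Hence $v^\top\Gamma^{1/2}=F\Gamma^{1/2}f_v(T)$. Since $\|F\Gamma^{1/2}\|\le1$ and $\|T\|\le1$, Lemma 2 gives
$$v^\top x\le\max_{|\zeta|=1}|f_v(\zeta)|\qquad\text{for all }x\in\mathcal X.\tag{20}$$

To prove (i), let $v\ne0$. The Taylor coefficients of $f_v$ are $f_k=-v^\top A^{-k-1}B$, and they satisfy
$$16f_{k+2}-4f_{k+1}+f_k=0,\qquad f_{k+3}=-f_k/64.$$
Since $(f_0,f_1)\ne0$, these relations show that two consecutive coefficients are nonzero.

Suppose that $|f_v(\zeta)|=\sum_k|f_k|$ for some $|\zeta|=1$. All nonzero terms $f_k\zeta^k$ then have the same argument, so $\zeta=\pm1$. The second relation excludes $\zeta=1$, and the first excludes $\zeta=-1$. Thus $\max_{|\zeta|=1}|f_v(\zeta)|<\sum_k|f_k|$.

By compactness and uniform convergence on $\|v\|=1$, there is an integer $k_0$ such that
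$$\max_{|\zeta|=1}|f_v(\zeta)|\le\sum_{k<k_0}|f_k|\qquad\text{for all }v.$$
The right side is the support function of the set of states that can be steered to zero in $k_0$ steps with $|u|\le1$. By (20), this set contains $\mathcal X$. Taking $v=(1,0)^\top$ shows that $|y|\le\sum_k|f_k|=5/63$ along these trajectories. They therefore satisfy (2) and cost at most $2k_0$.

To prove (ii), take $v=13\,(45,-1)^\top$. For $|\zeta|=1$ and $s=1-\operatorname{Re}\zeta$,
$$|f_v(\zeta)|^2=\frac{169\,(44^2+90s)}{169+8s+64s^2}\le44^2,$$
because $169\cdot90\le8\cdot44^2$. By (20), every $x\in\mathcal X$ satisfies $1-13x_2\le45(1-13x_1)$. Along a trajectory in $\mathcal X$, this reads
$$1-13y(k+1)\le45\,(1-13y(k)).$$
The input $u_e=1$ has the equilibrium $x_e=(1,1)^\top/13$, and $x(0)=(1-\delta)x_e$ belongs to $\mathcal X_\delta$ by (19). From this state, $1-13y(k)\le45^k\delta$. Hence $y(k)\ge1/26$ whenever $45^k\delta\le1/2$, which proves (ii). ∎

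## 8 Conclusion

This paper has quantified the benefit of re-optimization in LMI-based predictive control of disturbance-free systems with input and output norm constraints. When the feasible set is bounded and a robustly contractive admissible ellipsoid exists, the closed-loop cost is at most logarithmic in the first cost bound. For noise-free data from a detectable plant with $C\ne0$, the worst-case cost at margin $\delta\le1/2$ is within a plant-independent factor $O(\log(1/\delta))$ of that of any causal controller, and this order is sharp. A frozen gain can instead cost order $1/\delta$, while about $\ln(1/\delta)$ optimizations suffice to obtain the logarithmic order. Comparisons at individual initial states and the effect of online disturbances are not addressed here.
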